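\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\mumax}{\mu_{\max}}
\newcommand{\gb}{\bar\gamma_T}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of the Regret Bound for\\ Hyperprior Thompson Sampling in Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the prior of a Gaussian process (GP) bandit is unknown, Thompson sampling can draw first a prior and then a reward function. Sandberg and Haghir Chehreghani bounded the Bayesian regret of this algorithm, HP-GP-TS, using confidence sets of priors and moment estimates for misspecified posterior means. We give a short, self-contained proof that needs neither. Apart from the usual information gain estimate, it consists of two applications of one elementary exponential moment inequality. The resulting bound is also sharper: its term linear in the number of priors does not grow with the horizon. It implies the earlier inequality, with its constants, whenever the horizon is at least the noise variance or the prior means vanish. In the remaining case that inequality lacks an additive term. We supply the term and show by an example that it is needed.
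\end{abstract}

\section{Introduction}
In a GP bandit, an agent collects noisy rewards from a function drawn from a Gaussian process. If the mean and kernel of the process are uncertain, one can place a hyperprior on a finite set $P$ of candidates and run Thompson sampling on the resulting mixture. This method is called MixTS by \citet{hong}, EGP-TS by \citet{lu} and HP-GP-TS by \citet{source}. Its analysis is difficult because the agent often acts on a wrong prior, whose predictions are biased and unbounded.

\citet{hong} approached the problem through confidence sets, which retain the priors whose past predictions were not too high, and \citet{lu} carried this approach over to GPs. \citet{source,comments} found gaps in the way both works treat unbounded rewards. Theorem~4.4 of \citet{source} repairs the analysis and gives a bound in terms of a hyperprior-weighted information gain. We know of no other proof of that bound. As Table~\ref{tab} shows, much of its work goes into building the confidence sets and controlling the rounds that they do not cover.

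\begin{table}[ht]
\centering\small
\caption{Tools used in the two analyses of HP-GP-TS.}\label{tab}
\begin{tabular}{p{0.23\linewidth}p{0.44\linewidth}p{0.23\linewidth}}
\toprule
Quantity & \citet{source} & This work\\
\midrule
Optimism of the sample & Upper confidence bounds, Gaussian tail integral & Lemma~\ref{lem:exp}\\[2pt]
Prediction errors & Lower confidence bounds, a good event, a self-normalized tail bound, time-uniform confidence sets & Lemma~\ref{lem:exp}\\[2pt]
Rounds outside the confidence set & Second moments of posterior means and of $\max|f|$, Poincar\'e and Popoviciu inequalities & Do not arise\\[2pt]
Last round of a prior & Matrix norm bound on a misspecified posterior mean, maximum of the noise & Use the prior mean\\[2pt]
Sum of variances & Information gain and concavity & The same (Lemma~\ref{lem:var})\\
\bottomrule
\end{tabular}
\end{table}

Two observations remove this work. First, probability matching can be applied directly to the exponential martingale of a prior's prediction errors. The martingale has mean one under the true prior, so it also has mean one under the sampled prior, and no confidence set is required. Second, in the last round that uses a given prior, the sample can be compared with the \emph{prior} mean. We then never have to estimate the size of a misspecified posterior mean.

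Our contributions are the following.
\begin{itemize}
\item We give a short proof of a regret bound for HP-GP-TS (Theorem~\ref{thm}) in which the earlier term of order $|P|\sqrt T$ becomes a term of order $|P|$.
\item We deduce the bound of \citet{source} with its constants (Corollary~\ref{cor}). A correction enters only if the noise variance exceeds $T$ and some prior mean is nonzero.
\item We show that the bound is false without a correction of essentially this size (Proposition~\ref{prop}).
\end{itemize}

\section{Background and problem statement}
\paragraph{Problem statement}
The arm set $\X$ and the set of priors $P$ are finite. Prior $p$ has mean $\mu_{1,p}:\X\to\mathbb R$ and kernel $k_{1,p}:\X\times\X\to[-1,1]$. The true prior $p^*$ is drawn from a known hyperprior $P_1$, and then $f\sim\GP(\mu_{1,p^*},k_{1,p^*})$. The agent sees neither. In round $t\in[T]=\{1,\dots,T\}$ it plays $x_t\in\X$ and receives $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\N(0,\sigma^2)$, $\sigma>0$. The Bayesian regret is
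\[
\BR(T)=\sum_{t\in[T]}\E\Big[\max_x f(x)-f(x_t)\Big].
\]
We write $M=\E[\max_x|f(x)|]$, $\mumax=\max_{p,x}|\mu_{1,p}(x)|$ and $C=2/\log(1+\sigma^{-2})$.

\paragraph{Gaussian processes}
Under prior $p$, the posterior mean and kernel at the start of round $t$ are
\begin{align*}
\mu_{t,p}(x)&=\mu_{1,p}(x)+\mathbf k(x)^\top(\mathbf K+\sigma^2I)^{-1}\big(y_s-\mu_{1,p}(x_s)\big)_{s<t},\\
k_{t,p}(x,x')&=k_{1,p}(x,x')-\mathbf k(x)^\top(\mathbf K+\sigma^2I)^{-1}\mathbf k(x'),
\end{align*}
where $\mathbf k(x)=(k_{1,p}(x_s,x))_{s<t}$ and $\mathbf K=(k_{1,p}(x_r,x_s))_{r,s<t}$. Put $\sigma^2_{t,p}(x)=k_{t,p}(x,x)$.

\paragraph{Information gain}
The maximum information gain of prior $p$ is
\[
\gamma_{n,p}=\max_{|A|\le n}\tfrac12\log\det(I+\sigma^{-2}\mathbf K_{A,p}),
\]
where $\mathbf K_{A,p}$ is the Gram matrix of $k_{1,p}$ on a list of arms $A$. Arms may repeat, as they do in the proof of \citet[Lemma~4.3]{source}. Let $\Gamma_p:[0,\infty)\to[0,\infty)$ be any concave function with $\Gamma_p(n)\ge\gamma_{n,p}$ for $n\in[T]$. The hyperprior-weighted information gain is $\gb=\gb(P_1)=\sum_p\Gamma_p(TP_1(p))$.

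\section{Algorithm}
In round $t$, HP-GP-TS does the following.
\begin{enumerate}
\item Draw $p_t\sim P_t$ and then $\tilde f_t\sim\GP(\mu_{t,p_t},k_{t,p_t})$.
\item Play a maximizer $x_t$ of $\tilde f_t$, with ties broken by a fixed rule, and observe $y_t$.
\item Update $P_{t+1}(p)\propto P_t(p)\,\N\big(y_t;\mu_{t,p}(x_t),\sigma^2+\sigma^2_{t,p}(x_t)\big)$.
\end{enumerate}
Let $H_t=(p_s,x_s,y_s)_{s<t}$. The agent's choices depend only on the past and on fresh randomness, so their probabilities cancel in Bayes' rule. Thus $P_t$ is the law of $p^*$ given $H_t$, and
\begin{equation}\label{eq:post}
f\mid H_t,p^*\ \sim\ \GP(\mu_{t,p^*},k_{t,p^*}).
\end{equation}
Given $H_t$, the pair $(p_t,\tilde f_t)$ is therefore an independent copy of $(p^*,f)$. In particular we have \emph{probability matching} \citep{russo}: for each fixed $t$,
\begin{equation}\label{eq:match}
(H_t,p_t,\tilde f_t)\overset d=(H_t,p^*,f).
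\end{equation}

\section{Regret analysis}
We decompose the regret, state the results and compare the argument with earlier ones. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Analysis of HP-GP-TS}
Let $L\subseteq[T]$ consist of the last round of each prior that is ever selected, so that $|L|\le|P|$. Set $j_t=1$ for $t\in L$ and $j_t=t$ otherwise. By \eqref{eq:match}, $\E[\max_xf(x)]=\E[\tilde f_t(x_t)]$, and hence $\BR(T)=\sum_t\E[\tilde f_t(x_t)-y_t]$. Adding and subtracting $\mu_{j_t,p_t}(x_t)$ gives
\begin{equation}\label{eq:dec}
\begin{aligned}
\BR(T)={}&\underbrace{\E\sum_{t\in[T]}\big(\tilde f_t(x_t)-\mu_{j_t,p_t}(x_t)\big)}_{A_1}
+\underbrace{\E\Big[\sum_{t\notin L}\big(\mu_{t,p_t}(x_t)-y_t\big)-\sum_{t\in L}\epsilon_t\Big]}_{A_2}\\
&+\underbrace{\E\sum_{t\in L}\big(\mu_{1,p_t}(x_t)-f(x_t)\big)}_{A_3}.
\end{aligned}
\end{equation}
The term $A_3$ is at most $|P|(\mumax+M)$. For the other two we use
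\[
\phi_\lambda(z,v)=\exp(\lambda z-\lambda^2v/2).
\]
This function turns sums of pairs $(z,v)$ into products, and $\E\phi_\lambda(Z,v)=1$ when $Z\sim\N(0,v)$. The next lemma is the classical step in bounding an expected Gaussian maximum, written for a random variance.

\begin{lemma}\label{lem:exp}
Let $Z$ and $V\ge0$ be integrable and let $n\ge1$ be a real number. If $\E\phi_\lambda(Z,V)\le n$ for all $\lambda>0$, then $\E Z\le\sqrt{2\,\E[V]\log n}$.
\end{lemma}

The variances to which we apply it are controlled by the information gain. The first inequality below is from \citet[Lemma~4.3]{source}; we prove both.

\begin{lemma}\label{lem:var}
For HP-GP-TS, $\ \E\sum_{t\in[T]}\sigma^2_{t,p_t}(x_t)\le C\gb\ $ and $\ \E\sum_{t\in L}\sigma^2_{1,p_t}(x_t)\le C\gb$.
\end{lemma}

Applying Lemma~\ref{lem:exp} round by round in $A_1$, and prior by prior in $A_2$, gives the main result.

\begin{theorem}\label{thm}
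Let $D_T=\sum_{p}\log(1+TP_1(p))$. For every $T\ge1$, HP-GP-TS satisfies
\begin{equation}\label{eq:main}
\BR(T)\le2\sqrt{CT\gb\log(2|\X|)}+\sqrt{2D_T(\sigma^2T+C\gb)}+|P|(M+\mumax).
\end{equation}
\end{theorem}

To state the earlier bound, let $\beta_T=2\log(|\X|T^2/\sqrt{2\pi})$ and $\eta_T=2\log(|\X|T^6)$. Let $\bar M=M^2+1+M_\Delta^2/4$, where $M_\Delta$ is the largest difference between two of the numbers $\E[\max_x|f(x)|\mid p^*=p]$. Theorem~4.4 of \citet{source} asserts that $\BR(T)\le B_T$, where
\begin{align*}
B_T={}&\frac{\pi^2}6+\sqrt{CT\gb}\big(\sqrt{\beta_T}+\sqrt{\eta_T}\big)
+\frac{\sqrt3}T\Big(\sigma^{-1}\sqrt{\bar M+2M\mumax+\mumax^2+\sigma^2}+\sqrt{\bar M/T}\Big)\\
&+\sigma\sqrt{14T|P|\log T}+|P|\Big(\sigma^{-1}\sqrt T(M+\mumax+\sigma)+M+\sigma\sqrt{2\log T}\Big).
\end{align*}
This expression is defined when $\beta_T\ge0$, which excludes only $T=1$ with $|\X|\le2$.

\begin{corollary}\label{cor}
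Whenever $B_T$ is defined,
\[
\BR(T)\le B_T+|P|\mumax\max\{0,\,1-\sqrt T/\sigma\}.
\]
In particular, $\BR(T)\le B_T$ if $T\ge\sigma^2$ or $\mumax=0$.
\end{corollary}

The extra term is not a loss from our method. The earlier proof also acquires the term $|P|\mumax$ once an omitted prior mean is restored, and $\BR(T)\le B_T$ can fail without it (Appendix~\ref{app:issue}).

\subsection{Comparison to the confidence set analyses}
Summing prediction errors separately for each prior and setting aside its last round is the idea of \citet{hong}. An exponential martingale appears in \citet{source}, where it is built from the noise alone and yields a tail bound. In both works, probability matching is then applied to the event that a prior leaves the confidence set. This forces one to bound the prediction error on that event. We apply probability matching to the martingale itself, so there is no such event.

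The last round of a prior is not a stopping time, and \citet{comments} point out that an expectation bound for fixed rounds cannot be used at such a round. Our proof respects this. A nonnegative quantity with a random index is first bounded by its sum over all possible indices, and \eqref{eq:post} and \eqref{eq:match} are used only at fixed rounds.

\section{Conclusion}
The regret bound for HP-GP-TS follows from probability matching, the Gaussian moment generating function and the standard information gain estimate. Dropping the confidence sets shortens the proof, and using the prior mean in last rounds makes the cost linear in $|P|$ independent of the horizon.

\appendix

\section{Further discussion of related work}
For a known prior, \citet{takeno} bound the gap between the sampled maximum and the posterior mean directly, and obtain regret $O(\sqrt{T\gamma_T\log|\X|})$. Our term $A_1$ is the analogue for a mixture. The argument of Lemma~\ref{lem:exp} is standard \citep[Section~2.5]{blm}. Its hypothesis with $n=1$ is the basic assumption of \citet{pena}, and \citet{zou} prove a similar bound involving the expected variance of a selected variable. Lemma~\ref{lem:var} combines the variance estimate of \citet{srinivas}, the splitting by priors of \citet{ziomek} and the concavity step of \citet{source}. For linear bandits with a single Gaussian prior, \citet{zhu} also confine the cost of the prior's scale to an additive burn-in term.

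\section{Proofs}\label{app:proofs}
Every summand in \eqref{eq:dec} is integrable. Indeed, $\tilde f_t\overset d=f$, $|y_t|\le\max_x|f(x)|+|\epsilon_t|$, and each posterior mean is one of finitely many affine functions of the rewards.

\subsection{HP-GP-TS}
\begin{proof}[Proof of Theorem~\ref{thm}]
We bound the three terms of \eqref{eq:dec} by the three terms of \eqref{eq:main}. Let $\lambda>0$ be arbitrary.

\medskip\noindent\textbf{Bounding $A_1$.}
Fix $t$. For a fixed arm $x$ and a fixed $j\in\{1,t\}$,
\[
\E\phi_\lambda\big(\tilde f_t(x)-\mu_{j,p_t}(x),\,\sigma^2_{j,p_t}(x)\big)
=\E\phi_\lambda\big(f(x)-\mu_{j,p^*}(x),\,\sigma^2_{j,p^*}(x)\big)=1,
\]
by \eqref{eq:match} and then by \eqref{eq:post} at round $j$. The random pair $(x_t,j_t)$ is one of these at most $2|\X|$ pairs. Summing over them gives
\[
\E\phi_\lambda\big(\tilde f_t(x_t)-\mu_{j_t,p_t}(x_t),\,\sigma^2_{j_t,p_t}(x_t)\big)\le2|\X|.
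\]
By Lemma~\ref{lem:var}, $\sum_t\E[\sigma^2_{j_t,p_t}(x_t)]\le2C\gb$. Lemma~\ref{lem:exp} and Cauchy--Schwarz now give
\[
A_1\le\sum_{t\in[T]}\sqrt{2\,\E[\sigma^2_{j_t,p_t}(x_t)]\log(2|\X|)}\le2\sqrt{CT\gb\log(2|\X|)}.
\]

\medskip\noindent\textbf{Bounding $A_2$.}
Fix $p$ with $P_1(p)>0$; other priors are never selected. Define two functions of $H_t$,
\[
G_t=\sum_{s<t:\,p_s=p}\big(\mu_{s,p}(x_s)-y_s\big),\qquad
Q_t=\sum_{s<t:\,p_s=p}\big(\sigma^2+\sigma^2_{s,p}(x_s)\big).
\]
Given $H_s$, the choice $(p_s,x_s)$ is independent of $(p^*,f)$. So by \eqref{eq:post}, conditionally on $p^*=p$ and $(H_s,p_s,x_s)$, the error $\mu_{s,p}(x_s)-y_s$ has law $\N(0,\sigma^2+\sigma^2_{s,p}(x_s))$. Hence, conditionally on $p^*=p$, the process $\phi_\lambda(G_t,Q_t)$ is a martingale starting at $1$. By \eqref{eq:match}, for each fixed $t$,
\begin{equation}\label{eq:key}
\E\big[\one{p_t=p}\,\phi_\lambda(G_t,Q_t)\big]=\E\big[\one{p^*=p}\,\phi_\lambda(G_t,Q_t)\big]=P_1(p).
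\end{equation}
Let $(Z_p,V_p)=(G_\tau-\epsilon_\tau,\,Q_\tau+\sigma^2)$ if $p$ is last selected in round $\tau$, and $(Z_p,V_p)=(0,0)$ if it is never selected. In either case,
\[
\phi_\lambda(Z_p,V_p)\le1+\sum_{t\in[T]}\one{p_t=p}\,\phi_\lambda(G_t,Q_t)\,\phi_\lambda(-\epsilon_t,\sigma^2).
\]
The last factor has mean one and is independent of $(H_t,p_t)$. Therefore \eqref{eq:key} gives $\E\phi_\lambda(Z_p,V_p)\le1+TP_1(p)$.

By construction $A_2=\sum_p\E Z_p$, and by Lemma~\ref{lem:var}, $\sum_p\E V_p\le\sigma^2T+C\gb$. Lemma~\ref{lem:exp} and Cauchy--Schwarz give
\[
A_2\le\sum_p\sqrt{2\,\E[V_p]\log(1+TP_1(p))}\le\sqrt{2D_T(\sigma^2T+C\gb)}.
\]

\medskip\noindent\textbf{Bounding $A_3$.}
There are at most $|P|$ summands, each at most $\mumax+\max_x|f(x)|$. Thus $A_3\le|P|(\mumax+M)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $1\le\sqrt T/\sigma+\max\{0,1-\sqrt T/\sigma\}$, the bound on $A_3$ is at most the last term of $B_T$ plus the correction. It remains to show that
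\begin{equation}\label{eq:rest}
A_1+A_2\le\sqrt{CT\gb}\big(\sqrt{\beta_T}+\sqrt{\eta_T}\big)+\sigma\sqrt{14T|P|\log T}.
\end{equation}
Let $T\ge2$ and $a=\log(2|\X|)$. We have $D_T\le T$ and $D_T\le|P|\log(1+T)\le2|P|\log T$, so
\[
A_1+A_2\le\sqrt{CT\gb}\big(2\sqrt a+\sqrt2\big)+\sigma\sqrt{4T|P|\log T}.
\]
This implies \eqref{eq:rest}, because $\beta_T\ge\log(8|\X|^2/\pi)\ge a$ and $\eta_T\ge2a+2\log32\ge2a+4\ge(\sqrt a+\sqrt2)^2$.

If $T=1$, then $A_2=-\E\epsilon_1=0$. The argument for $A_1$ then involves only $|\X|$ pairs and an expected variance of at most $C\bar\gamma_1$. It gives $A_1\le\sqrt{C\bar\gamma_1\eta_1}$, and \eqref{eq:rest} holds again.
\end{proof}

\subsection{Auxiliary lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:exp}]
By Jensen's inequality, $\lambda\E Z-\lambda^2\E V/2\le\log n$. Hence $\E Z\le\lambda^{-1}\log n+\lambda\E V/2$. Take the infimum over $\lambda>0$.
\end{proof}

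\begin{proof}[Proof of Lemma~\ref{lem:var}]
Fix a realization and a prior $p$. Let $A=(z_1,\dots,z_{N_p})$ list the arms played in the $N_p$ rounds with $p_t=p$. Let $u_i\in[0,1]$ be the posterior variance at $z_i$ under $p$, computed from the inputs $z_1,\dots,z_{i-1}$ only. Then
\begin{align*}
\sum_{t:\,p_t=p}\sigma^2_{t,p}(x_t)&\le\sum_iu_i&&\text{(more inputs lower the variance)}\\
&\le\frac C2\sum_i\log(1+\sigma^{-2}u_i)&&\text{(concavity on $[0,1]$)}\\
&=\frac C2\log\det(I+\sigma^{-2}\mathbf K_{A,p})\le C\gamma_{N_p,p}.&&\text{(Schur complements)}
\end{align*}
The same estimate for a one-element list gives $\sigma^2_{1,p}(x)\le C\gamma_{1,p}\le C\gamma_{N_p,p}$ for every $x$ when $N_p\ge1$. Both sums in the lemma are therefore at most $C\sum_p\Gamma_p(N_p)$. Finally, $\E N_p=TP_1(p)$ by \eqref{eq:match}, so $\E\Gamma_p(N_p)\le\Gamma_p(TP_1(p))$ by Jensen's inequality.
\end{proof}

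\section{A technical issue with the earlier bound for large noise}\label{app:issue}
This appendix is not used in the proofs above. The first lemma in Appendix~B.3 of \citet{source} writes the posterior mean without its leading term $\mu_{1,p}(x)$. Restoring this term adds $|P|\mumax$ to their estimate for the last rounds. The growth rate in $T$ for a fixed problem is unaffected, but the explicit inequality does need to change.

\begin{proposition}\label{prop}
For every fixed $|P|\ge2$ there is a sequence of problems, indexed by the horizon $T$, along which $B_T=o(\mumax)$ and $\BR(T)\ge(1-o(1))(|P|-1)\mumax$.
\end{proposition}

\begin{proof}
Let $\X=P=\{0,\dots,m\}$, $T>(m+1)^2$ and $\sigma=T$. Take all kernels to be zero, and $\Gamma_p=0$. Let $\mu_{1,0}(x)=\one{x=0}$, and for $p\ge1$ let
\[
\mu_{1,p}(x)=\one{x=0}+T^2\,\one{x=p},\qquad P_1(p)=T^{-1/2}.
\]
Prior $0$ has the remaining mass. Then $\gb=0$, $\mumax=T^2$, $M=O(T^{3/2})$ and $\bar M=O(T^4)$. Substituting gives $B_T=O(T^{3/2}\sqrt{\log T})$.

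In this problem $x_t=p_t$. Fix $p\ge1$. Until arm $p$ is played, priors $p$ and $0$ have the same likelihood, so
\[
P_t(p)\le\frac{P_t(p)}{P_t(0)}=\frac1{\sqrt T-m}=:\rho.
\]
Given $p^*=p$, arm $p$ is thus avoided in all of the first $t$ rounds with probability at least $(1-\rho)^t$. On that event, round $t$ has regret at least $T^2-1$. Since regret is nonnegative,
\[
\BR(T)\ge mT^{-1/2}(T^2-1)\sum_{t=1}^T(1-\rho)^t=(1-o(1))\,mT^2.\qedhere
\]
\end{proof}

The coefficient $|P|$ in the correction of Corollary~\ref{cor} therefore cannot be replaced by any number smaller than $|P|-1$.

\end{document}
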